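\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}

\newtheorem{proposition}{Proposition}
\newtheorem*{restated}{Proposition 1}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}

\title{Merging Monotone Causal Models Through a Closed-Form Mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theoretical result of \citet{gresele} on the \emph{structural causal marginal problem}. It concerns two datasets, each recording a Boolean effect and one of its two independent Boolean causes. If the datasets admit any joint structural causal model (SCM), they admit one in which both causes have the least counterfactual influence that their own dataset allows. We write this SCM down explicitly. Up to relabelling, it is a mixture of the functions $0$, $1$, $X$, $Y$ and $X\wedge Y$, and checking that its weights are probabilities takes a few lines of arithmetic and one union bound.
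\end{abstract}

\section{Introduction}
\label{sec:intro}

A treatment that is beneficial on average may still harm some of those who take it. Suppose that a patient, Carol, is offered a drug $X$ which raised the rate of recovery $Z$ from $25\%$ to $75\%$ in a randomised trial. Perhaps the drug helps half of all patients and harms nobody. Perhaps it helps three quarters and harms the rest. The trial cannot tell these accounts apart, since they differ only in their counterfactuals \citep{pearl}. Carol then finds a second study of the same population, which records recovery together with an independent factor $Y$, but does not record the drug.

\emph{Could the two studies together prove that at least one of the factors helps some patients and harms others?}

\citet{gresele} introduced a framework for such questions. They showed that a second dataset can rule out counterfactual models which fit the first one perfectly. They also proved (their Prop.~4) that the answer to Carol's question is no. This amounts to solving the following problem.

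\begin{tcolorbox}
\textbf{Monotone Merging Problem:}
\emph{Given $\PP_{XZ}$ and $\PP_{YZ}$ that come from some Boolean SCM over $X\to Z\leftarrow Y$, find an SCM with the same two marginals in which each cause moves $Z$ in one direction only.}
\end{tcolorbox}

The original proof has two stages. A lemma, whose proof takes several pages, establishes that a monotone conditional $\PP_{Z|XY}$ with the right marginals exists. This conditional is then converted into an SCM. We bypass both stages by solving directly for the weights of five response functions.

\paragraph{Structure and contributions.}
After fixing notation (\S\ref{sec:background}, \S\ref{sec:consistency}), we give a formula for the joint SCM (\S\ref{sec:formula}), apply it to Carol's case (\S\ref{sec:example}) and state the result (\S\ref{sec:theory}). We then turn to its scope (\S\ref{sec:extensions}) and to earlier arguments (\S\ref{sec:related}, \S\ref{sec:discussion}). The statement is due to \citet{gresele}; our contribution is the formula and the resulting proof. That proof is given in full in Appx.~\ref{app:proof} and relies on no external result.

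\section{Boolean Structural Causal Models}
\label{sec:background}

All observed variables take values in $\{0,1\}$. As in \citet{gresele}, we assume that there is no hidden confounding (\emph{causal sufficiency}) and that neither cause is constant.

In response function form \citep{balke}, an SCM over $X\to Z$ sets $Z:=f_R(X)$. Here $R$ is independent of $X$ and selects one of
\[
f_0\equiv 0,\qquad f_1\equiv 1,\qquad f_2(x)=x\ \ \text{(ID)},\qquad f_3(x)=1-x\ \ \text{(NOT)}.
\]
Let $\ab=(a_0,a_1,a_2,a_3)$ be the distribution of $R$, and let $u_x=\PP(Z=1\mid X=x)$ be the observed conditional. The SCM fits the data exactly when $a_0+a_2=1-u_0$ and $a_0+a_3=1-u_1$. With $\lambda_A=a_0$, the probability vectors that do so are
\begin{equation}
\label{eq:family}
\ab(\lambda_A)=\big(\lambda_A,\ \ u_0+u_1-1+\lambda_A,\ \ 1-u_0-\lambda_A,\ \ 1-u_1-\lambda_A\big),
\end{equation}
where $\lambda_A$ ranges from $\lambda_A^{\min}=\max\{0,1-u_0-u_1\}$ to $\lambda_A^{\max}=\min\{1-u_0,1-u_1\}$.

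The \emph{counterfactual influence} $a_2+a_3$ is smallest at $\lambda_A^{\max}$. We call the SCM \emph{monotone} if ID or NOT has weight zero. Since $\min\{a_2,a_3\}=\lambda_A^{\max}-\lambda_A$,
\begin{equation}
\label{eq:monotone}
\lambda_A=\lambda_A^{\max}\quad\Longleftrightarrow\quad\text{the SCM is monotone.}
\end{equation}

\section{The Structural Causal Marginal Problem}
\label{sec:problem}

Suppose that we are given both $\PP_{XZ}$ and $\PP_{YZ}$. Write $v_y=\PP(Z=1\mid Y=y)$. Replacing $u$ by $v$ in \eqref{eq:family} gives the family $\bb(\lambda_B)$, $\lambda_B\in[\lambda_B^{\min},\lambda_B^{\max}]$, of SCMs over $Y\to Z$ that fit $\PP_{YZ}$.

\subsection{Linking Joint and Marginal SCMs}
\label{sec:consistency}

A joint SCM sets $Z:=h_S(X,Y)$. Here $X$, $Y$ and $S$ are mutually independent, $X$ and $Y$ have their observed distributions, and $S$ selects one of the $16$ functions $\{0,1\}^2\to\{0,1\}$ according to a probability vector $\cb$.

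Absorbing $Y$ into the noise gives a marginal SCM over $X\to Z$. Its random response function is $h_S(\cdot,Y)$, whose distribution we denote by $\Ab\cb$. Likewise, $\Bb\cb$ denotes the distribution of $h_S(X,\cdot)$. The vector $\cb$ is a \emph{solution} if
\[
\Ab\cb=\ab(\lambda_A)\qquad\text{and}\qquad\Bb\cb=\bb(\lambda_B)
\]
for some $\lambda_A$ and $\lambda_B$ in their respective ranges. We write $\Ccal$ for the set of solutions and $\Lambda_\Ccal$ for the set of pairs $(\lambda_A,\lambda_B)$ that they produce.

The function $h_S(\cdot,Y)$ is independent of $X$, so the marginal SCM $\Ab\cb$ induces the same distribution of $(X,Z)$ as the joint one. Moreover, \eqref{eq:family} lists all SCMs that fit $\PP_{XZ}$. The same holds for $Y$, and therefore
\begin{equation}
\label{eq:solution}
\cb\in\Ccal\quad\Longleftrightarrow\quad\text{the joint SCM reproduces $\PP_{XZ}$ and $\PP_{YZ}$.}
\end{equation}

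\subsection{Writing Down a Solution}
\label{sec:formula}

If a solution exists, the two datasets agree on $\PP(Z=1)$. Put
\begin{equation}
\label{eq:notation}
\begin{gathered}
\alpha=\PP(X=1),\qquad \beta=\PP(Y=1),\qquad \mu=\PP(Z=1),\\
r=u_0+v_0-\mu,\qquad s=1+\mu-u_1-v_1 .
\end{gathered}
\end{equation}
Label the values of the three variables so that
\begin{equation}
\label{eq:labels}
u_0\le u_1,\qquad v_0\le v_1,\qquad r\le s;
\end{equation}
the first step of the proof shows that this is always possible. Let $r^+=\max\{r,0\}$ and $r^-=\max\{-r,0\}$. Our joint SCM is
\begin{equation}
\label{eq:mixture}
Z:=
\begin{cases}
1 & \text{with probability } w_1=r^+,\\
X & \text{with probability } w_X=(v_0-r^+)/\alpha,\\
Y & \text{with probability } w_Y=(u_0-r^+)/\beta,\\
X\wedge Y & \text{with probability } w_\wedge=r^-/(\alpha\beta),\\
0 & \text{otherwise,}
\end{cases}
\end{equation}
where the line is chosen independently of $(X,Y)$.

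\subsection{Worked-Out Example}
\label{sec:example}

Suppose that, in Carol's case, $\alpha=\beta=\frac34$ and a patient recovers exactly when $X=Y$. The drug then harms the quarter of patients with $Y=0$, and $\lambda_A=\lambda_B=0$.

The studies report $u_0=v_0=\frac14$, $u_1=v_1=\frac34$ and $\mu=\frac58$, so $r=-\frac18$ and $s=\frac18$. Formula \eqref{eq:mixture} gives the functions $X$, $Y$, $X\wedge Y$ and $0$ the weights $\frac13$, $\frac13$, $\frac29$ and $\frac19$. This model reproduces both studies, and in it neither factor harms anybody. Its marginal SCMs are $\Ab\cb=\Bb\cb=(\frac14,\frac14,\frac12,0)$, so $\lambda_A$ and $\lambda_B$ both take their maximal value $\frac14$.

\subsection{Monotone Marginal SCMs Survive Merging}
\label{sec:theory}

The same construction succeeds whenever the datasets can be merged at all (see Appx.~\ref{app:proof} for the proof).

\begin{proposition}[{\citealp[Prop.~4]{gresele}}]
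\label{prop:main}
In the causally sufficient Boolean problem over $X\to Z\leftarrow Y$, if $\Ccal\neq\varnothing$, then $(\lambda_A^{\max},\lambda_B^{\max})\in\Lambda_\Ccal$.
\end{proposition}

Thus merging lowers neither of the two upper bounds, and a single joint model attains both.

\section{Limitations and Extensions}
\label{sec:extensions}

Neither of the following remarks is needed for the proof.

\paragraph{Deciding whether a solution exists.}
The proof uses the hypothesis $\Ccal\neq\varnothing$ only to obtain a common value of $\mu$ and the inequality
\[
\mu-(1-\alpha)u_0-(1-\beta)v_0\le\alpha\beta ,
\]
which is a union bound valid in every solution. Hence two datasets that agree on $\mu$, labelled as in \eqref{eq:labels}, can be merged if and only if this inequality holds. Existence criteria of this type are classical; see \citet{gutmann}.

\paragraph{More causes and larger domains.}
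Formula \eqref{eq:mixture} is specific to two Boolean causes, the setting of Prop.~\ref{prop:main}. Beyond it, one can use the following theorem of \citet{gutmann} and \citet{gershkov}. Let $X_1,\dots,X_m$ be independent, with finite ordered supports, and let $q$ be a $[0,1]$-valued function of them whose conditional means $\mathbb{E}[q\mid X_i=x_i]$ are non-decreasing in $x_i$ for every $i$. Then some coordinatewise non-decreasing $[0,1]$-valued function $\tilde q$ has the same conditional means.

To apply it to a Boolean effect, take $q=\PP(Z=1\mid X_1,\dots,X_m)$ from any solution and order each support by $\PP(Z=1\mid X_i=x_i)$. Set $Z:=1$ exactly when an independent uniform variable on $[0,1]$ falls below $\tilde q(X_1,\dots,X_m)$. This SCM reproduces all $m$ marginals and uses only non-decreasing response functions.

\section{Related Work}
\label{sec:related}

The problem and Prop.~\ref{prop:main} are due to \citet{gresele}, as is the idea of relabelling the causes and then using only monotone response functions. Their lemma parametrises the compatible conditionals $\PP_{Z|XY}$ by one entry, derives three lower and three upper bounds on it, and compares each lower bound with each upper bound. They then decompose the conditional into response functions, in two cases, and check consistency coordinate by coordinate.

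\citet{sani-janzing} use information theory to explain why strong counterfactual influence is the easier kind to falsify. \citet{sani} optimise bounds on probabilities of causation over the compatible conditionals, and recover the fact that the lower bound on the probability of necessity and sufficiency does not improve. Their bounds are stated for one cause at a time, while Prop.~\ref{prop:main} requires one model that is extremal for both.

A separate literature studies monotone functions with prescribed marginals \citep{gutmann,gershkov,yang}. The lemma of \citet{gresele} is the $2\times2$ case of the theorem quoted in \S\ref{sec:extensions}, which therefore gives another route to Prop.~\ref{prop:main}. That route is more general, but it also has two stages. The monotone conditional is obtained by solving a convex minimisation problem and perturbing the minimiser, and it must then be turned into an SCM.

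When $r\ge0$, model \eqref{eq:mixture} induces the familiar additive conditional $\PP(Z=1\mid x,y)=u_x+v_y-\mu$. The link between additivity and the response types $0$, $1$, $X$, $Y$, and the reading of $X\wedge Y$ as synergism, are standard in epidemiology \citep{greenland,vanderweele}.

\section{Discussion}
\label{sec:discussion}

\paragraph{Why the proof is short.}
For a table of conditional probabilities, monotonicity is a system of inequalities whose solvability has to be established. For a mixture of monotone functions, it holds automatically. With our five functions, fitting the data means solving three linear equations. Two of them give $w_X$ and $w_Y$ in terms of $w_1$, and the third then reads $w_1-\alpha\beta w_\wedge=r$. Splitting $r$ into its positive and negative parts solves it.

\paragraph{Concluding remarks.}
The proof needs no auxiliary existence lemma, optimisation or coupling. It also shows what the monotone explanation looks like: since $w_1w_\wedge=0$, at most four response types suffice, and their proportions can be read off the two datasets.

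\appendix

\section{Proof of Prop.~\ref{prop:main}}
\label{app:proof}

\begin{restated}
In the causally sufficient Boolean problem over $X\to Z\leftarrow Y$, if $\Ccal\neq\varnothing$, then $(\lambda_A^{\max},\lambda_B^{\max})\in\Lambda_\Ccal$.
\end{restated}

\begin{proof}
By \eqref{eq:monotone} and \eqref{eq:solution}, we need a joint SCM that reproduces $\PP_{XZ}$ and $\PP_{YZ}$ and whose marginal SCMs are both monotone. We show that \eqref{eq:mixture} is one. Let $\PP$ be the distribution of $(X,Y,Z)$ under any solution. In the notation \eqref{eq:notation},
\begin{equation}
\label{eq:mu}
\mu=u_0+\alpha(u_1-u_0)=v_0+\beta(v_1-v_0).
\end{equation}

\emph{Labels.}
Swapping the two values of a variable at most exchanges the weights of ID and NOT, so it does not affect the claim. Swap those of $X$ and of $Y$ as needed to get $u_0\le u_1$ and $v_0\le v_1$. Swapping the values of all three variables at once replaces $(u_x,v_y,\mu)$ by $(1-u_{1-x},\,1-v_{1-y},\,1-\mu)$. This preserves both inequalities and exchanges $r$ with $s$, so we may also assume $r\le s$.

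\emph{The weights are probabilities.}
By \eqref{eq:mu}, $u_0,v_0\le\mu$. Hence $r^+\le\min\{u_0,v_0\}$, and $w_1,w_X,w_Y,w_\wedge$ are non-negative. Let $W$ be their sum. If $r\ge0$, then \eqref{eq:mu} gives $w_X=u_1-u_0$ and $w_Y=v_1-v_0$, so
\[
W=u_1+v_1-\mu=1-s\le1-r\le1 .
\]
If $r<0$, then the union bound and the independence of $X$ and $Y$ give
\begin{align*}
\alpha\beta W&=\mu-(1-\alpha)u_0-(1-\beta)v_0\\
&=\PP(Z=1)-\PP(Z=1,X=0)-\PP(Z=1,Y=0)\\
&\le\PP(X=1,Y=1)=\alpha\beta .
\end{align*}
In both cases $W\le1$, so \eqref{eq:mixture} defines a joint SCM.

\emph{It fits the data.}
In this SCM, the probability of $Z=1$ is
\begin{align*}
w_1+\beta w_Y&=u_0 &&\text{given } X=0,\\
w_1+\alpha w_X&=v_0 &&\text{given } Y=0,\\
w_1+\alpha w_X+\beta w_Y+\alpha\beta w_\wedge&=u_0+v_0-r^++r^-=\mu &&\text{overall.}
\end{align*}
Together with $\alpha$ and $\beta$, these three numbers determine the distributions of $(X,Z)$ and $(Y,Z)$, which are therefore $\PP_{XZ}$ and $\PP_{YZ}$.

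\emph{Its marginal SCMs are monotone.}
Each of the five functions in \eqref{eq:mixture} is non-decreasing in both arguments. Fixing one argument therefore never yields NOT, which thus has weight zero in both marginal SCMs.
\end{proof}

\end{document}
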